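# Limits of Perturbation Analysis for Hedging Point Control with Two Feed Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Cassandras derived unbiased Infinitesimal Perturbation Analysis (IPA) estimators for a fluid workcenter whose source can match the service rate exactly at the hedging point. We consider a source that has only its minimal and maximal rates. It keeps the buffer within $h$ of the hedging point by a deterministic switching rule, restarted whenever the input changes. For stable Markov-modulated inputs under which the buffer can empty, IPA remains unbiased, and the long-run gradient tends to the ideal one as $h\to0$. Yet IPA is strongly consistent if and only if an index $\kappa$, defined through a Perron root, exceeds 1. When $\kappa<1$, every estimator using $n$ sample paths of large length $T$ has worst-case error at least $e^{cT}/\sqrt n$ over the input laws whose likelihood ratio to the Markov law lies in $[1/2,3/2]$. For the ideal policy the corresponding error is $O((nT)^{-1/2})$. In a four-mode example, $\kappa<1$ for every such rule with sufficiently small $h$.

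*Key words:* Manufacturing system, Perturbation Analysis, Chattering, Lower bounds

## 1 Introduction

Hedging point policies have long been used to control failure-prone manufacturing systems [1],[2]. Tuning them on line calls for gradient estimators that do not require the law of the failures or of the supply. Yu and Cassandras [3] obtained such estimators for throughput and overflow by applying IPA to a Stochastic Fluid Model (SFM), and proved them unbiased over a finite horizon. They left consistency aside.

In their model the source feeds a buffer at a maximal rate below a threshold and at a minimal rate above it. When both rates drive the buffer towards the threshold, a third clause sets the feed rate equal to the service rate. This clause is presented in [3] as a way of removing a chattering artifact of the fluid model. A source with only two rates must instead alternate between them. Fast alternation changes the buffer content by an arbitrarily small amount, uniformly in time, so one might expect the usefulness of IPA to be unaffected. We show that it can be lost entirely.

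Our first contribution is an exact consistency criterion. It covers stable Markov-modulated inputs under which the buffer can empty, and all deterministic two-rate rules of small amplitude that restart when the input changes. The system regenerates, IPA is unbiased, and its mean converges. Nevertheless, IPA is strongly consistent precisely when a tail index $\kappa$ exceeds 1, and for $\kappa<2$ its error is $T^{1/\kappa-1+o(1)}$. Unless the service rate is the exact midpoint of the two feed rates, suitable inputs make $\kappa$ arbitrarily small for all sufficiently fast rules. In an example, an arbitrarily short feedback delay also destroys consistency, at almost every pair of hedging points in an open set.

Our second contribution is a lower bound for all estimators that must work throughout a neighborhood of the input law. For $1<\kappa<2$, IPA has the optimal error exponent, up to exponentially many sample paths. For $\kappa<1$, any estimator needs exponentially many sample paths. In contrast, under the Markov law, the formula of [3] evaluated on the two-rate system has mean square error $O(h^2+1/T)$. This supports, in a fluid setting, the proposal of [3] to evaluate an idealized formula on actual data. For $\kappa<2$, removing its bias in a distribution-free way costs exponential variance.

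IPA has been extended to general hybrid systems [4], two-level $(R,r)$ policies [5], and delayed feedback [6],[7], with emphasis on computation and finite-horizon unbiasedness. Bias is traded for simplicity in [8]. Conditions for consistency in regenerative systems appear in [9],[10]. Heavy-tailed sample derivatives are known for chaotic flows [11] and diffusions [12], and [13] notes that resets may yield only fractional moments. Small perturbations of sliding motion can change derivatives by a fixed amount [14],[15], and a ratio of slopes like ours drives instability in current-mode converters [16]. Our tail argument follows the Cramér–Kesten–Goldie approach [17],[18]. To our knowledge, the criterion, its uniform failure over switching rules, and the lower bounds are new.

Section 2 gives the model and Section 3 the estimators. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. Proofs not given in the text are in the Appendix.

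## 2 System Model and Problem Formulation

The *input* is a process $\iota(t)$ on a finite set of *modes*. Mode $i$ specifies a server state $s_i\in\{0,1\}$ (OFF or ON), a service rate $\mu_i>0$, and feed rates $0<\lambda_{\min,i}\le\lambda_{\max,i}$. The buffer content satisfies $\dot x=u-v$, where $u$ is the feed rate. The output rate is $v=s_i\mu_i$ if $x>0$, and $v=\min\{u,s_i\mu_i\}$ if $x=0$.

Fix hedging points $\mathbf z=(z_0,z_1)$ and an overflow level $B$, with $0<z_0<z_1<B$. Outside the holds defined below,

$$u=\begin{cases}\lambda_{\max,i}&\text{if }x<z_{s_i},\\ \lambda_{\min,i}&\text{if }x>z_{s_i}.\end{cases}\tag{1}$$

Put $a_i=\lambda_{\max,i}-s_i\mu_i$ and $b_i=s_i\mu_i-\lambda_{\min,i}$. A nonempty buffer has slope $a_i$ below the threshold and $-b_i$ above it. Mode $i$ is *filling* if $b_i<0$, *draining* if $a_i<0$, and *sliding* if $a_i,b_i>0$. All OFF modes are filling.

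**Assumption 1.** *The input is an irreducible Markov chain with jump rates $q_{ij}$, total rates $q_i$, and stationary law $\pi$. All $a_i,b_i$ are nonzero, and $\sum_i\pi_ib_i>0$. There are an OFF mode, a sliding mode, and a draining mode $d$. The initial state $(x(0),\iota(0))$ is $o=(0,d)$.*

An *entry* occurs when, outside a hold, $x$ reaches $z_1$ in a sliding mode $i$. An entry at time $\tau$ starts a *hold*, which lasts until the next jump of the input. During the hold,

$$x(t)=z_1+w_i(t-\tau).\tag{2}$$

Afterwards (1) applies again. The policy of [3], which we call *ideal*, has $w_i\equiv0$.

A *two-rate rule of amplitude $h$* is a family of continuous functions $w_i:[0,\infty)\to[-h,h]$ with $w_i(0)=0$, slopes in $\{a_i,-b_i\}$, and finitely many corners on bounded intervals. Rates are constant during a hold. Hence (2) describes any deterministic two-rate controller that starts afresh at each entry, stays within $h$, and switches finitely often in finite time. A relay with a dead band, for instance, gives a sawtooth.

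**Assumption 2.** *$h<\min\{z_1-z_0,\,B-z_1\}$.*

Both assumptions are in force throughout. The metrics are the throughput and overflow rate of [3], combined with weights $(\alpha,\beta)\ne(0,0)$:

$$L_T(\mathbf z)=\frac1T\int_0^T\chi(t)\,dt,\qquad \chi(t)=\alpha u(t)+\beta\,\mathbf 1[x(t)\ge B].$$

The problem is to estimate $\nabla E[L_T]$, the gradient with respect to $\mathbf z$.

**Lemma 2.1** *For the same input, the buffer contents under a two-rate rule and under the ideal policy differ by at most $h$ at all times.*

**Lemma 2.2** *From any state with $x\le B$, the time to reach $o$ and the number of input jumps until then have exponential tails, uniformly over the rules and the ideal policy.*

The successive entrance times $0=\rho_0<\rho_1<\cdots$ to $o$ therefore divide a path into i.i.d. *cycles*. The lengths $\ell_k=\rho_k-\rho_{k-1}$ have exponential tails. They also have a density, since each cycle begins with an independent exponential sojourn.

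Positive constants $c,C$ may change from line to line. Unless stated otherwise they may depend on the system and the rule, but never on the horizon or the number of sample paths. For $y\in\mathbb R^2$, $\bar y$ denotes the sum of its components.

## 3 IPA under a Two-Rate Rule

### 3.1 Sample Derivatives

Let $D(t)=\nabla x(t)$ and $e_s=\nabla z_s$. Let the $n$th entry occur at time $\tau_n$, in mode $I_n$, with incoming slope $f_n\in\{a_{I_n},-b_{I_n}\}$. Write $\theta_n=\nabla\tau_n$.

**Lemma 3.1** *W.p.1, $D$ starts at $0$ and changes only as follows. When the buffer empties, $D$ becomes $0$. When $x$ crosses the current threshold $z_s$ outside a hold, its slope changing from $f^-$ to $f^+$,*

$$D^+=e_s+\frac{f^+}{f^-}(D^--e_s),\qquad 0<\frac{f^+}{f^-}\le1.\tag{3}$$

*During the $n$th hold,*

$$D(t)=e_1-w_{I_n}'(t-\tau_n)\,\theta_n,\qquad \theta_n=\frac{e_1-D(\tau_n^-)}{f_n}.\tag{4}$$

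*For each $T$, the IPA estimator $G_T=\nabla L_T$ exists w.p.1, and*

$$TG_T=\alpha D(T)+\alpha\sum_{\eta\le T}D(\eta^-)+\beta\sum_{\xi\le T}\frac{D(\xi)}{|\dot x(\xi)|},\tag{5}$$

*where $\eta$ ranges over the emptying times and $\xi$ over the crossings of $B$.*

Under the ideal policy, (4) resets $D$ to $e_1$, and (5) is the estimator of [3] in different notation. Let $\hat D$ and $\hat G_T$ result from applying this reset along the path of a two-rate rule. By (3), $\hat D$ stays in the triangle with vertices $0,e_0,e_1$.

Let $S_n$ be the duration of the $n$th hold. Let $K_n\in[0,1]$ be the product of the ratios in (3) between that hold and the next, with $K_n=0$ if the buffer empties in between. Lemma 3.1 gives $\theta_1=\varphi_1$ and

$$\theta_{n+1}=A_n\theta_n+\varphi_{n+1},\qquad A_n=\frac{w'_{I_n}(S_n)K_n}{f_{n+1}},\qquad \varphi_n=\frac{e_1-\hat D(\tau_n^-)}{f_n}.\tag{6}$$

Both $A_n$ and $\varphi_n$ are bounded uniformly over the rules. If $A_n\neq0$, then $\hat D$ stays on the segment $[e_0,e_1]$ between the two holds. Hence

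$$A_n\ne0\quad\Longrightarrow\quad\bar\theta_{n+1}=A_n\bar\theta_n.\tag{7}$$

For $S$ exponential with rate $q_i$ and $\psi$ bounded and measurable, integration by parts gives

$$\Big|E\big[w_i'(S)\psi(w_i(S))\big]\Big|=q_i\Big|E\int_0^{w_i(S)}\psi(y)\,dy\Big|\le q_ih\|\psi\|_\infty.\tag{8}$$

Thus $w_i'(S)$ is close to zero on average, although its modulus is never below $\min\{a_i,b_i\}$. The average governs the true gradient, while the modulus governs the estimator.

### 3.2 Unbiasedness and the Long-Run Gradient

Let $P$ be the Markov law. Let $\mathcal P_T$ be the set of laws of the input on $[0,T]$ whose density with respect to $P$ lies in $[1/2,3/2]$.

**Theorem 3.1** *For every rule, including the ideal one, and every $P'\in\mathcal P_T$, all moments of $G_T$ are finite and $E'[G_T]=\nabla E'[L_T]$.*

**Theorem 3.2** *For every rule, $g=\lim_{T\to\infty}\nabla E[L_T]$ exists. Along any sequence of rules with $h\to0$, it converges to its value under the ideal policy. With $C$ independent of the rule,*

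$$E\|\hat G_T-g\|^2\le C(h^2+1/T),\qquad T\ge1.$$

**Proof.** See Appendix.

## 4 Consistency and Lower Bounds

### 4.1 The Tail Index

For a two-rate rule, sliding modes $i,j$, and $p>0$, define

$$M_{ij}(p)=E\big[|A_1|^p\,\mathbf 1[I_2=j]\;\big|\;I_1=i\big].$$

These entries are positive. Indeed, a hold ends w.p.1 with $x\ne z_1$, and the input can then pass to $j$ arbitrarily quickly and stay there until the next entry.

Let $m(p)$ be the Perron root of $M(p)$. It is log-convex because the entries are [19]. Also $m(0^+)<1$, since the buffer can empty after any hold. Set

$$\kappa=\inf\{p>0:m(p)\ge1\}\in(0,\infty].$$

Then $m(p)<1$ if and only if $p<\kappa$, and $m(\kappa)=1$ when $\kappa$ is finite. For the ideal policy set $\kappa=\infty$.

Let $Y_k$ be the increment of (5) over cycle $k$, and let $Y^*=\sup_{t\le\rho_1}\|tG_t\|$.

**Lemma 4.1** *$E[(Y^*)^p]<\infty$ for $0<p<\kappa$. If $\kappa<\infty$, then $P(|\bar Y_1|>r)\ge cr^{-\kappa}$ for all $r\ge1$.*

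Put $X_t=t(G_t-g)$. Call $p$ *admissible* if $0<p<\kappa$, $p\le2$, and, in case $\kappa>1$, also $p>1$.

**Lemma 4.2** *For admissible $p$ and $T\ge1$,*

$$E\sup_{t\le T}\|X_t\|^p\le CT.\tag{9}$$

*If $\kappa<2$, there is $c_0>0$ such that, for each admissible $p$, all large $T$, and $T^{1/p}\le r\le e^{c_0T}$,*

$$P(|\bar X_T|>r)\ge cTr^{-\kappa},\qquad |E\bar X_T|\le r/2.\tag{10}$$

### 4.2 Consistency of the IPA Estimator

**Theorem 4.1**

*(a) If $\kappa>1$, then $G_T\to g$ w.p.1. If $\kappa\le1$, then $\limsup_{T\to\infty}\|G_T\|=\infty$ w.p.1.*

*(b) If $\kappa>2$, then $E\|G_T-g\|^2=O(1/T)$.*

*(c) If $\kappa<2$, then $\operatorname{Var}(\bar G_T)\ge e^{cT}$ for large $T$, and*

$$\frac{\log\|G_T-g\|}{\log T}\longrightarrow\frac1\kappa-1\quad\text{in probability.}$$

**Proof.** See Appendix.

For $\kappa<1$, a longer run therefore gives a worse estimate with high probability.

### 4.3 Lower Bounds for Arbitrary Estimators

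Let an estimator $\mathcal E$ observe $n$ independent copies of the entire input on $[0,T]$. It can then simulate any policy at any hedging points, so finite differences and smoothed versions of IPA are included. Define

$$\mathcal R(n,T)=\inf_{\mathcal E}\ \sup_{P'\in\mathcal P_T}E'\big\|\mathcal E-\nabla E'[L_T]\big\|.$$

**Theorem 4.2**

*(a) If $\kappa>2$, in particular for the ideal policy, then $\mathcal R(n,T)\le C(nT)^{-1/2}$ for $n,T\ge1$.*

*(b) If $1<\kappa<2$, then $\mathcal R(n,T)=(nT)^{1/\kappa-1+o(1)}$ as $T\to\infty$, uniformly in $1\le n\le e^{cT}$. Averaged IPA attains this exponent.*

*(c) If $\kappa<1$, then $\mathcal R(n,T)\ge e^{cT}/\sqrt n$ for large $T$ and all $n$.*

*(d) If $\kappa<2$ and $T$ is large, every estimator that is unbiased throughout $\mathcal P_T$ has mean square error at least $e^{cT}/n$ under $P$.*

**Proof.** See Appendix.

The class $\mathcal P_T$ contains non-Markov laws, and (c) reflects exponential sensitivity of the gradient to such changes of law. The theorem does not restrict an estimator that need only work for Markov inputs.

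## 5 Examples

Like Scenario 2 of [3], our example has a two-state server and an independent two-state supply.

**Scenario A.** The server has $\mu=20$, fails at rate $0.1$, and is repaired at rate $1$. The pair $(\lambda_{\min},\lambda_{\max})$ is $(15,40)$ normally and $(2,4)$ during a shortage. Shortages begin at rate $0.005$ and end at rate $0.025$.

There is one sliding mode, with $a=20$, $b=5$, and $q=0.105$. Assumption 1 holds because $\sum_i\pi_ib_i=200/11-77/6>0$.

**Theorem 5.1** *In Scenario A, $\kappa<1$ for every two-rate rule with $h\le1$ that satisfies Assumption 2.*

**Proof.** Suppose a hold ends at level $z_1+y$. Consider the event that it ends in a failure, that the next jump is a repair with $x>z_1$, and that $x$ then returns to $z_1$ with no further jump. Its conditional probability is

$$\frac{0.1}{0.105}\int_{\max\{0,-y/15\}}^\infty e^{-1.005t}\,e^{-0.105(y+15t)/5}\,dt\ \ge\ \frac{0.1}{0.105}\cdot\frac{e^{-0.067h}}{1.32}>0.67.\tag{11}$$

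On this event $A_1=-w'(S_1)/5$. By (8) with $\psi=1$, we have $P(w'(S_1)=20)\ge(5-0.105h)/25$, so $E|w'(S_1)|/5>1.58$. Hence $m(1)>0.67\times1.58>1$. ■

The next result identifies the rates that are safe for all inputs.

**Theorem 5.2** *(a) If $\lambda_{\min,i}+\lambda_{\max,i}=2\mu_i$ in every sliding mode, then $\kappa=\infty$ for every rule.*

*(b) Let $0<\lambda_{\min}<\mu<\lambda_{\max}$ with $\lambda_{\min}+\lambda_{\max}\ne2\mu$, and let $p>0$. There are $h_0>0$ and a four-mode input, with these rates in its only sliding mode, such that $\kappa<p$ for every two-rate rule with $h\le h_0$.*

Finally, divergence does not depend on restarting the controller. Replace (1) and (2) by the delayed policy

$$u(t)=\begin{cases}\lambda_{\max,\iota(t)}&\text{if }x(t-\delta)<z_{s_{\iota(t)}},\\ \lambda_{\min,\iota(t)}&\text{otherwise,}\end{cases}\tag{12}$$

with $x(t)=0$ for $t<0$.

**Theorem 5.3** *Consider Scenario A under (12), with $0<\delta\le1/50$. For Lebesgue-almost every $\mathbf z$ with $1<z_0<z_1-1$ and $z_1<B-2$, the estimator $\nabla L_T$ is unbiased for every $T$, while $\limsup_{T\to\infty}\|\nabla L_T\|=\infty$ w.p.1.*

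**Proof.** See Appendix for both theorems.

## 6 Conclusions and Future Work

The clause in [3] that matches the feed rate to the service rate also erases past perturbations. A two-rate rule erases them only on average. This preserves unbiasedness and nearly preserves the long-run gradient, but it can destroy consistency and make distribution-free gradient estimation exponentially costly.

Our bounds concern gradients in fluid models. They do not address discrete parts or the cost of finding nearly optimal hedging points. For controllers that keep their memory across input changes we have given one example, and an exact criterion remains open.

## Appendix

**Proof of Lemma 2.1.** Let $x$ be the two-rate path and $x^0$ the ideal path. Suppose $x-x^0>h$. Then $x>0$, so $v\ge v^0$. Moreover, either $x>z_s+h$ and $u=\lambda_{\min}$, or $x^0<z_s$ and $u^0=\lambda_{\max}$. Thus $x-x^0$ is nonincreasing while it exceeds $h$, so it never does. The other sign is symmetric. ■

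**Proof of Lemma 2.2.** Choose $t_0$ so that a buffer starting in $[0,B]$ is empty at $t_0$ whenever the mode is $d$ throughout $[1,t_0]$. This event has probability bounded away from zero. In any case $x(t_0)\le B+Ct_0$.

Above $B$ the slope is $-b_{\iota(t)}$. The return to $[0,B]$ thus takes longer than $t$ only if $\int_{t_0}^{t_0+t}b_{\iota(s)}ds\le Ct_0$. Since $\sum_i\pi_ib_i>0$, the Chernoff bound for finite Markov chains makes this exponentially unlikely. Repeated trials give an exponential tail for the hitting time $\rho$ of $o$.

For the number $N$ of jumps before $\rho$, uniformization gives

$$P(N>k)\le P(\rho>\varepsilon k)+P\big(\mathrm{Poisson}(\varepsilon k\max_iq_i)>k\big).$$

Take $\varepsilon$ small. No constant depends on the rule. ■

**Proof of Lemma 3.1.** Sojourn times are exponential. Hence w.p.1 no input jump coincides with a corner of $w_i$ or with an arrival of $x$ at $0,z_0,z_1$ or $B$. None of these events occurs at the fixed time $T$, because all are shifted by the independent initial sojourn in $o$. The order of events is therefore locally constant in $\mathbf z$.

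If $x$ reaches $z_s$ at time $\tau$ with slope $f^-$, then $\nabla\tau=(e_s-D^-)/f^-$. Differentiating $z_s+f^+(t-\tau)$ gives (3), and differentiating (2) gives (4). The ratio in (3) is $|b_i|/a_i$ in a filling mode and $|a_i|/b_i$ in a draining mode. It is at most 1 because $a_i+b_i\ge0$.

Next, $\int_0^Tu=x(T)-x(0)+\int_0^Tv$. At an emptying time $\eta$ in mode $i$, the output rate jumps by $a_i$, and $\nabla\eta=-D(\eta^-)/a_i$. This contributes $D(\eta^-)$. Each crossing of $B$, in either direction, contributes $D(\xi)/|\dot x(\xi)|$ to the gradient of the overflow time. ■

**Proof of Theorem 3.1.** On an interval of constant mode, consider the final level, the time spent empty, and the time spent above $B$. Each is a continuous, piecewise affine function of the initial level and $\mathbf z$, with slopes bounded independently of the interval's length. Continuity at initial level $z_1$ uses $w_i(0)=0$.

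By composition, near the given $\mathbf z$, the function $TL_T$ is Lipschitz in $(x(0),\mathbf z)$ with constant $C^{N(T)+1}$, where $N(T)$ counts input jumps. This constant has all moments, since $N(T)$ is dominated by a Poisson variable under $P$ and $dP'/dP\le3/2$. Dominated convergence completes the proof. ■

**A maximal inequality.** Let $Z_t$, with $Z_0=0$, be a process whose increments within successive cycles, together with the cycles themselves, are i.i.d. Put $Z^*=\sup_{t\le\rho_1}\|Z_t\|$. Suppose either $0<p\le1$, or $1<p\le2$ and $EZ_{\rho_1}=0$. For any stopping index $\nu$,

$$E\sup_{t\le\rho_\nu}\|Z_t\|^p\le C_p\,E[\nu]\,E[(Z^*)^p].\tag{13}$$

For $p\le1$, use subadditivity and Wald's identity. For $1<p\le2$, first apply Burkholder's inequality to the sums over complete cycles, and then subadditivity of the power $p/2$. The index $\nu(T)=\min\{k:\rho_k>T\}$ has mean at most $CT$ for $T\geq 1$, uniformly over the rules.

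**Proof of Theorem 3.2.**

*Step 1: the reset estimator.* Let $\hat Y$ be the increment of $t\hat G_t$ over the first cycle, and put $\hat g=E\hat Y/E\ell_1$. Within that cycle $\|t\hat G_t\|\le C(1+N)$, where $N$ is its number of jumps. Lemma 2.2 and (13) give $E\|\hat G_T-\hat g\|^2\le C/T$, uniformly over the rules. This settles the ideal policy, for which $G_T=\hat G_T$.

Now let $h\to0$ with the input fixed. W.p.1, at each jump in its first cycle the ideal path is either away from $0,z_0,z_1,B$, or has rested at $0$ or $z_1$ for a positive time. By Lemma 2.1, for small $h$ the two-rate path has the same crossings, entries and emptyings, in the same modes and with times differing by $O(h)$. The only possible additions are crossings of $z_1$ or entries just after a hold, and these leave $\hat D=e_1$ unchanged.

Thus $(\hat Y,\ell_1)$ converges w.p.1 to its ideal value. Lemma 2.2 gives uniform integrability, so $\hat g$ converges to the ideal gradient. It remains to show that $g$ exists and that $\|g-\hat g\|\le Ch$.

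*Step 2: decomposition.* Start a path with an entry in mode $i$ at time $0$. Let $\Xi(t)$ be the right-hand side of (5) at time $t$, computed with the scalar value $\theta_1=1$ and with $e_0,e_1$ replaced by $0$. Put $H_i(t)=E\,\Xi(t)$. Linearity of (3)–(6) and the strong Markov property give

$$E[TG_T]=E[T\hat G_T]+E\sum_{\tau_n\le T}\varphi_nH_{I_n}(T-\tau_n).\tag{14}$$

All terms are integrable by the bound in the proof of Theorem 3.1.

*Step 3: a formula for $H_i$.* Let $W_j(y,t)$ be the expected value of $\int_0^t\chi$ when the system starts afresh at level $y$ in mode $j$. It is continuous in $y$ and Lipschitz in $t$.

Starting at $z_1+b_i\varepsilon$ in mode $i$ postpones the entry by $\varepsilon$. For $t$ outside a countable set, the right derivative of $\int_0^t\chi$ at $\varepsilon=0$ is therefore $\Xi(t)-\alpha b_i$ w.p.1, the last term coming from $x(0)$. On the other hand, conditioning on the input over $[0,\varepsilon]$ gives

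$$W_i(z_1+b_i\varepsilon,t)=(1-q_i\varepsilon)W_i(z_1,t-\varepsilon)+\alpha\lambda_{\min,i}\,\varepsilon+\varepsilon\sum_{j\ne i}q_{ij}W_j(z_1,t)+o(\varepsilon).$$

By dominated convergence, for almost every $t$,

$$H_i(t)=\alpha\mu_i-E_{(z_1,i)}\chi(t)+\sum_{j\ne i}q_{ij}\big[W_j(z_1,t)-W_i(z_1,t)\big].\tag{15}$$

A regenerative process whose cycle length has a density and a finite mean converges in total variation [20, Ch. VI]. So $E\chi(t)$ converges from each initial state used here. With $\rho$ the hitting time of $o$,

$$W_j(z_1,t)-W_d(0,t)=E_{(z_1,j)}\Big[\int_0^{\rho\wedge t}\chi+W_d(0,(t-\rho)^+)-W_d(0,t)\Big].$$

The bracket is bounded by $2\rho\|\chi\|_\infty$ and converges as $t\to\infty$. Hence the right-hand side of (15) is bounded uniformly in $t$ and in the rule, and it has a limit $H_i^\infty$.

*Step 4: the limit is $O(h)$.* Let $U$ be the sum of the $\eta$- and $\xi$-terms of $\Xi$ before $\tau_2$. Then

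$$H_i(t)=E[\Xi(t);\,t<\tau_2]+E[U+A_1H_{I_2}(t-\tau_2);\,\tau_2\le t].$$

Both $U$ and $\Xi(t)\mathbf 1[t<\tau_2]$ are bounded by $C(1+N)$, where $N$ now counts jumps before $o$ is reached. By Fubini's theorem, (15) can be substituted on both sides for almost every $t$. Letting $t\to\infty$ along such values gives

$$H_i^\infty=E[U+A_1H^\infty_{I_2}].$$

The variable in brackets is $w_i'(S_1)$ times a function of the path after the hold. Given $S_1$, the mean of that function is $\psi(w_i(S_1))$ for some $\psi$ with $\|\psi\|_\infty\le C$. By (8), $|H_i^\infty|\le Ch$.

Finally, each $\tau_n$ in (14) has a density, so (15) applies there. The expected number of entries in any unit interval is bounded. Replacing $H_{I_n}$ by $H^\infty_{I_n}$ thus changes (14) by $o(T)$. By the renewal reward theorem, the resulting expected sum divided by $T$ converges, and its limit has norm at most $Ch$. ■

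**Proof of Lemma 4.1.** Let $p<p'<\kappa$. The $p'$th absolute moment of a product of $k$ consecutive $A_n$ is at most $Cm(p')^k$. Iterating (6) gives $\sup_nE\|\theta_n\|^{p'}<\infty$. If the first cycle has $N$ jumps, it has at most $N$ entries, and

$$(Y^*)^p\le C(1+N)^p\Big(1+\sum_{n\geq1}\|\theta_n\|^p\,\mathbf 1[N\ge n]\Big).$$

The expectation is finite by Hölder's inequality and Lemma 2.2. For the ideal policy, simply $Y^*\le C(1+N)$.

Now let $\kappa<\infty$, and let $\omega>0$ satisfy $M(\kappa)\omega=\omega$. Then $|A_1\cdots A_{n-1}|^\kappa\omega_{I_n}$ is a martingale. It is eventually zero, since each $A_n$ vanishes with conditional probability bounded away from zero. Let

$$\sigma=\min\{n:|A_1\cdots A_{n-1}|\ge r\}.$$

The martingale stopped at $\sigma$ is bounded by $Cr^\kappa$. By optional stopping, $\sigma$ is finite with probability at least $cr^{-\kappa}$, conditionally on the path up to $\tau_1$.

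With positive probability, $\tau_1<\rho_1$ and $|\bar\theta_1|\ge c$: let the input pass quickly to a sliding mode and stay there. If also $\sigma<\infty$, the buffer does not empty during $[\tau_1,\tau_\sigma]$. By (7),

$$P\big(\sigma<\infty,\ \tau_\sigma<\rho_1,\ |\bar\theta_\sigma|\ge cr\big)\ge cr^{-\kappa}.\tag{16}$$

It remains to exclude cancellation. On the event in (16), write

$$\bar Y_1=V+\bar\theta_\sigma\Xi+\Xi'.$$

Here $V$ is known at time $\tau_\sigma$, the conditional law of $(\Xi,\Xi')$ depends only on $I_\sigma$, and $\Xi$ is the final value of the process $\Xi(t)$ started at $\tau_\sigma$.

If $\alpha\ne0$, let the input pass quickly to $d$ after the hold and stay there until the buffer empties. Then $\Xi$ is a positive multiple of $-\alpha w'_{I_\sigma}(S_\sigma)$. If $\alpha=0$, let it first pass quickly to an OFF mode and stay until $x>B$, and then proceed in the same way. Then $\Xi$ is a positive multiple of $-\beta w'_{I_\sigma}(S_\sigma)$.

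A bounded waveform uses both slopes, so $\Xi$ takes each sign with positive probability. Hence for some $\varepsilon>0$, both events $\{\pm\Xi\ge\varepsilon,\ |\Xi'|\le1/\varepsilon\}$ have conditional probability at least $\varepsilon$. On at least one of them, $V$ and $\bar\theta_\sigma\Xi$ do not have opposite signs, and then $|\bar Y_1|\ge\varepsilon cr-1/\varepsilon$. Combine this with (16) and rescale $r$. ■

**Proof of Lemma 4.2.** If $\kappa\le1$, then (9) follows from (13) and Lemma 4.1. If $\kappa>1$, the same argument gives (9) with $EY_1/E\ell_1$ in place of $g$. This implies $EG_T\to EY_1/E\ell_1$, so $g=EY_1/E\ell_1$.

Let $\kappa<2$ and take an admissible $p'>p$. By (9), $P(\sup_{t\le T}|\bar X_t|>r)\to0$ uniformly in $r\ge T^{1/p}$. Also, $|E\bar X_T|$ is $O(T^{1/p'})$ if $\kappa>1$, and is $o(T)$ by Theorem 3.2 if $\kappa\le1$. In both cases it is $o(r)$.

Put $\zeta_k=\bar Y_k-\bar g\ell_k$. By Lemmas 2.2 and 4.1, for small enough $c_0$ and $r$ in the stated range,

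$$P(|\zeta_k|>3r,\ \ell_k\le T/2)\ge cr^{-\kappa}.$$

For $1\le k\le T/(4E\ell_1)$, let $F_k$ be the intersection of the events

$$\{\rho_{k-1}\le T/2,\ \max_{j<k}|\bar X_{\rho_j}|\le r\},\qquad\{|\zeta_k|>3r,\ \ell_k\le T/2\},\qquad\{\sup_{t\le T}|\bar X_{\rho_k+t}-\bar X_{\rho_k}|\le r\}.$$

These three events are independent, and the first and third have probability at least $1/2$ for large $T$. The $F_k$ are disjoint, because on $F_k$ the index $k$ is the first with $|\bar X_{\rho_k}|>r$. Each $F_k$ implies $|\bar X_T|>r$. Summing over $k$ proves (10). ■

**Proof of Theorem 4.1.** If $\kappa>1$, then $EY^*<\infty$ and the renewal reward theorem applies. If $\kappa\le1$, then $E|\bar Y_1|=\infty$. The Borel–Cantelli lemma gives $\limsup_k|\bar Y_k|/k=\infty$, and hence the same for the partial sums. Since $\rho_k/k\to E\ell_1$, part (a) follows. Part (b) is (9) with $p=2$.

For (c), taking $r=e^{c_0T}$ in (10) gives $\operatorname{Var}(\bar X_T)\ge cTr^{2-\kappa}$. The upper bound on the exponent follows from (9) as $p\uparrow\kappa$.

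For the lower bound, let $Q(Z;r)=\sup_yP(y\le Z\le y+r)$. The Kolmogorov–Rogozin inequality [21] for i.i.d. variables states that

$$Q(\zeta_1+\dots+\zeta_k;r)\le C\big[k(1-Q(\zeta_1;r))\big]^{-1/2}.$$

An interval of length $r$ either lies in $[-2r,2r]$ or misses $[-r,r]$. Thus $1-Q(\zeta_1;r)\ge cr^{-\kappa}$ for large $r$. With $k=\lfloor T/E\ell_1\rfloor$, we obtain

$$\limsup_{T\to\infty}P\big(|\bar X_{\rho_k}|\le\varepsilon T^{1/\kappa}\big)\le C\varepsilon^{\kappa/2}.$$

The central limit theorem gives $\nu(T)=k+O_P(\sqrt T)$. Applying (13) to a deterministic block of $O(\sqrt T)$ cycles around $k$ yields $X_T-X_{\rho_k}=O_P(T^{1/(2p)})$. For admissible $p>\kappa/2$ this is $o_P(T^{1/\kappa})$, which proves the lower bound. ■

**Proof of Theorem 4.2.** Let $\kappa>1$, let $p$ be admissible, and let $P'\in\mathcal P_T$. By (9) and $dP'/dP\le3/2$,

$$E'\|G_T-E'G_T\|^p\le CT^{1-p}.$$

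By Theorem 3.1 and Burkholder's inequality, the average of $n$ IPA estimates has mean error at most $C(nT)^{1/p-1}$. This proves (a) and the upper bound in (b).

For the lower bounds we use Le Cam's two-point method [22]. Take $r$ as in (10). One of the events $\{\pm\bar X_T>r\}$, say $F$, has probability at least $\gamma=cTr^{-\kappa}$, where $\gamma\le1$. Put

$$\phi=\frac{\gamma\mathbf 1_F}{P(F)}-\gamma,\qquad \varepsilon=\tfrac12\min\{1,(n\gamma)^{-1/2}\},\qquad dP'=(1+\varepsilon\phi)\,dP.$$

Then $P'\in\mathcal P_T$ and $E\phi^2\le\gamma$. The $n$-fold products of $P'$ and $P$ have $\chi^2$-divergence at most $(1+\varepsilon^2\gamma)^n-1\le e^{1/4}-1$. Their total variation distance is therefore below $1/2$.

By Theorem 3.1 and (10), the component sums of the two gradients differ by

$$\frac{\varepsilon}{T}\big|E[\phi\bar X_T]\big|\ge\frac{\varepsilon\gamma r}{2T}.$$

The two mean errors of any estimator of this sum add up to at least half this difference. Hence

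$$\mathcal R(n,T)\ge c\,\varepsilon\,r^{1-\kappa}.$$

For (c), take $r=e^{c_0T}$ and use $\varepsilon\ge1/(2\sqrt n)$. For (b), take $r=(nT)^{1/p}$, which is allowed when $n\le e^{c_0T/2}$ and $T$ is large. Then $n\gamma\le1$, so $\mathcal R(n,T)\ge c(nT)^{(1-\kappa)/p}$. Let $p\uparrow\kappa$.

For (d), we may assume that $\mathcal E$ has finite variance under $P$. Let $\phi$ be any bounded function of the input with mean zero, and let $\phi_1,\dots,\phi_n$ be its values on the observations. Differentiating the unbiasedness identity for $(1+\varepsilon\phi)P$ at $\varepsilon=0$ gives

$$\operatorname{Cov}\Big(\bar{\mathcal E},\sum_{k=1}^n\phi_k\Big)=E[\phi\,\bar G_T].$$

Let $\phi\to\bar G_T-E\bar G_T$ in $L^2$. The Cauchy–Schwarz inequality gives $\operatorname{Var}(\bar{\mathcal E})\ge\operatorname{Var}(\bar G_T)/n$, and Theorem 4.1(c) applies. ■

**Proof of Theorem 5.2.** (a) Here $a_i=b_i$ in each sliding mode, so $M_{ij}(p)\le(a_i/a_j)^pM_{ij}(0^+)$. The matrix on the right is similar to $M(0^+)$. Hence $m(p)\le m(0^+)<1$ for all $p$.

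(b) Let $a=\lambda_{\max}-\mu$ and $b=\mu-\lambda_{\min}$. Use the structure of Scenario A, with both feed rates equal to $\mu/2$ during a shortage. Let failures and shortages end at rate $k$, and let $h\le k^{-2}$. If $a>b$, let failures begin at rate $1$ and shortages at rate $1/k$. If $a<b$, interchange these two rates. As $k\to\infty$, the law $\pi$ concentrates on the sliding mode, so both assumptions hold for large $k$.

With conditional probability $1-o(1)$, uniformly in the level at which a hold ends, there follow a single interruption of length between $k^{-3/2}$ and $k^{-1/2}$ and then a new entry. On this event $K_1=1$. If $a>b$, the interruption is a failure and the entry is from above. If $a<b$, it is a shortage and the entry is from below. In both cases $|f_2|=\min\{a,b\}$.

By (8), $P(w'(S_1)=a)=b/(a+b)+O(h)$. Uniformly over the rules,

$$m(p)\ge(1-o(1))\,\frac{b\,a^p+a\,b^p}{(a+b)\min\{a,b\}^p}.$$

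The fraction exceeds 1. Fix $k$ large and set $h_0=k^{-2}$. ■

**Proof of Theorem 5.3.**

*Unbiasedness.* In this paragraph constants may depend on $T$ and $\delta$. Construct the path on successive windows of length $\delta$, and let $n_k$ count its linear pieces in window $k$. Each piece meets each threshold at most once. Hence $n_{k+1}\le2(N(T)+2n_k+1)$, and so $n_k\le C(1+N(T))$.

For two parameter values, let $\Delta_k$ be their distance plus the largest distance between their paths up to the end of window $k$. In the next window the feed rates differ only when $x(t-\delta)$ is within $\Delta_k$ of a threshold. A nonempty buffer has slope at least 2 in modulus, and $z_0>1$. This set of times therefore has measure at most $Cn_k\Delta_k$. Reflection at zero is Lipschitz in the supremum norm, so $\Delta_{k+1}\le C(1+N(T))\Delta_k$. The same measure estimate applies at level $B$. Thus $L_T$ has a Lipschitz constant polynomial in $N(T)$.

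For a fixed input, the construction involves finitely many comparisons of affine functions of $\mathbf z$. Event times and levels are therefore affine on each of finitely many polyhedral cells. By Fubini's theorem, almost every $\mathbf z$ is w.p.1 interior to its cell for all integer horizons. A fixed $T$ is w.p.1 not an event time, because of the initial sojourn. So $\nabla L_T$ exists w.p.1, and it is unbiased by dominated convergence.

*Regeneration.* When the buffer is empty, it has been below $18\delta<z_0$ for the preceding $\delta$ time units. Entrances to $o$ are therefore regeneration times, and the cycle gradients $Y_k$ are i.i.d. The feed rate is minimal above $z_1+40\delta<B$, so the proof of Lemma 2.2 applies.

*Divergence.* Call an arrival at $z_1$ in the sliding mode *clean* if $x>z_1$ during the preceding $\delta$ time units. From a clean arrival until the next jump, $x-z_1$ follows a fixed sawtooth $w$ between $-5\delta$ and $20\delta\le0.4$.

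Call the ensuing round *clean* if the event of Theorem 5.1 occurs with a downtime longer than $2\delta$. A clean round ends in a clean arrival. It multiplies $\bar\theta$, the derivative of the arrival time in the direction $(1,1)$, by $-w'(S)/5$. The integral in (11), taken from $2\delta$, shows that its conditional probability is at least

$$\frac{0.1}{0.105}\cdot\frac{e^{-3.06\delta}}{1.32}>0.67.$$

Let $\tilde A=-w'(S)/5$ on a clean round and $\tilde A=0$ otherwise. As in Theorem 5.1, $E|\tilde A|>1$. Since $P(\tilde A=0)>0$, there is $\tilde\kappa\in(0,1)$ with $E|\tilde A|^{\tilde\kappa}=1$.

With positive probability a cycle begins as follows. The supply recovers, the server fails with $x<z_0$, it is repaired with $x>z_1+1$, and $x$ descends to $z_1$. This is a clean arrival with $\bar\theta=-3/40$. The martingale argument for (16) now shows that, with probability at least $cr^{-\tilde\kappa}$, the cycle contains a clean arrival with $|\bar\theta|\ge cr$.

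From that arrival, consider a failure, a shortage beginning more than $2\delta$ later, a repair, and drainage to zero. Since $B>z_1+2$, this has positive probability both with and without an overflow. The coefficient of $\bar\theta$ in the remainder of $\bar Y_1$ is

$$-w'(S)\Big(\frac{8\alpha}{9}+\beta\sum_\xi\frac1{|\dot x(\xi)|}\Big).$$

Use the version without overflow if $\alpha\ne0$, and the other if $\alpha=0$. The coefficient takes both signs with positive probability, so the last step of the proof of Lemma 4.1 gives $P(|\bar Y_1|>r)\ge cr^{-\tilde\kappa}$. Hence $E|\bar Y_1|=\infty$, and the proof of Theorem 4.1(a) applies. ■
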